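# Balancing Weights That Control Every Convex Dispersion: The Root-$n$ Threshold and Minimax Rates under Limited Overlap

Claude

*Autonomous unpublished manuscript*

## Abstract

Balancing weights minimize a chosen measure of dispersion subject to covariate balance. We ask which dispersion to control, and what accuracy is possible, when overlap is limited and the outcome variance is unbounded. We study a mean with outcomes missing at random. The regression function lies in a bounded class satisfying an entropy condition, and neither the propensity score nor the variance function is assumed smooth.

We construct one set of nonnegative, outcome-free balancing weights that controls every increasing convex dispersion at once. With high probability, and after division by a constant, their dispersion is at most the expected dispersion of the true inverse probability weights. Next, suppose that variances are bounded below and that the class contains a linear function. We show that root-$n$ estimation, uniformly over covariate distributions, is possible exactly when the efficiency bound would stay finite if the largest inverse probability weights and the largest variances fell on the same respondents. A finite efficiency bound is not enough. For Hölder classes the same condition is necessary even for pointwise root-$n$ consistency.

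When the condition holds and the class has dense span, our weights attain the efficiency bound. Under a regularity condition on the tail of the variance, we also find the minimax rate on both sides of the threshold, and attain it without knowing either tail. This rate can be arbitrarily close to $n^{-1/4}$ in problems where weighting by the true propensity score is root-$n$ consistent.

## 1 Introduction

### 1.1 Weighting when overlap is limited

Many adjustment methods choose weights that make the respondents resemble the full sample while keeping the weights as even as possible (Hainmueller, 2012; Zubizarreta, 2015; Chan et al., 2016). Wang and Zubizarreta (2020) unify these methods as *minimal weights*, which minimize a convex dispersion subject to approximate balance. They study efficiency under smoothness conditions on the propensity score and the outcome regression. Their experiments suggest that approximate balance helps most when overlap is limited. The dispersion is left to the investigator.

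The usual account of limited overlap turns on the efficiency bound of Hahn (1998). If the bound is infinite, regular root-$n$ estimation fails (Khan and Tamer, 2010). Inference in that regime is studied by Ma and Wang (2020), Mou et al. (2023) and Dorn (2025). If the bound is finite, it can be attained under further regularity conditions (Chen et al., 2008).

The closest positive result is that of Hirshberg and Wager (2021). Their regression-augmented weights are efficient for classes with a finite uniform entropy integral, and ask only that the inverse propensity score be integrable. Hirshberg et al. (2019) and Kong (2025) treat weights without augmentation. These three papers build on minimax linear estimation (Donoho, 1994; Armstrong and Kolesár, 2021) and work with bounded conditional variances.

Bounded variance is what makes the sum of squared weights the right dispersion. It is a strong assumption for outcomes such as earnings or medical costs. Without it, accuracy depends on where the large weights fall relative to the noisy outcomes, which cannot be seen at the design stage.

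### 1.2 What one set of weights can achieve, and what no estimator can

We first show that the dispersion need not be chosen in advance. Theorem 1 gives weights, with a data-driven balance tolerance, that control all increasing convex dispersions simultaneously. The result holds in finite samples for every positive propensity score, provided the balanced class is bounded and satisfies an entropy condition.

We then identify what replaces the efficiency bound as the criterion for root-$n$ estimation. Sort the respondents' inverse probability weights, sort their conditional variances separately, and compute the variance of weighting as if the two lists were aligned. Call the result $\Gamma$.

If $\Gamma$ is finite, and the span of the class is dense and contains the regression function, our weights are efficient (Theorem 2). If $\Gamma$ is infinite and variances are bounded below, no estimator is root-$n$ consistent throughout the model (Theorem 3). This is so even when the regression is infinitely differentiable, the covariates are uniform, and the joint distribution of the weight and the variance is known.

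Theorem 4 gives finite-sample upper and lower bounds on the worst-case error over covariate distributions. They match up to constants for every degree of overlap, provided the variance is bounded below and has a regular tail. The rate depends only on the two marginal distributions among respondents.

Several ideas come from earlier work. Hiding fine covariate structure from an estimator goes back to Ritov and Bickel (1990) and Robins and Ritov (1997). In the latter paper the obstacle is a rough regression function, whereas our minimax lower bound holds for a linear one. Seeking one solution for many convex criteria is in the spirit of omniprediction (Gopalan et al., 2022). Our maximal inequality uses the offset method of Liang et al. (2015).

## 2 A convex-order view of minimal weights

We observe $(X_i,Z_i,Z_iY_i)$ for $n$ independent and identically distributed units, where $Z_i$ indicates response. Throughout, $Y$ and $Z$ are independent given $X$, $E(Y^2)<\infty$, and $\pi(X)=\mathrm{pr}(Z=1\mid X)>0$. Write
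$$W=1/\pi(X),\qquad \mu=E(Y\mid X),\qquad \sigma^2=\mathrm{var}(Y\mid X),\qquad \theta=E(Y).$$

For a vector $a$, let $P_na=n^{-1}\sum_i a_i$ and $Q_na=n^{-1}\sum_i Z_ia_i$. We identify a function of $X$ with its vector of sample values, and an event with its indicator. The population versions are $Ph=E\{h(X)\}$ and $Qh=E\{Zh(X)\}$, so that $Q(Wh)=Ph$. Weights $w$ give the estimator $Q_n(wY)$.

**Assumption 1.** The class $\mathcal F$ of functions to be balanced satisfies the following conditions.

1. It is convex and symmetric, contains the constant $1$, and has a countable pointwise dense subset. Every $g\in\mathcal F$ satisfies $|g|\le1$.
2. There is a constant $A$ such that, for every finitely supported probability measure $R$, the covering numbers satisfy
$$\log\mathcal N\{\varepsilon,\mathcal F,L_2(R)\}\le A\varepsilon^{-2}\{\log(e/\varepsilon)\}^{-10},\qquad 0<\varepsilon\le1.$$

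The second condition holds whenever the uniform entropy is of order $\varepsilon^{-\beta}$ with $\beta<2$. One example is the unit Hölder ball of smoothness $s>d/2$ on $[0,1]^d$. Another is the absolutely convex hull of the constant and finitely many basis functions bounded by one, for which balance means the box constraints of Wang and Zubizarreta (2020).

For nonnegative vectors $v,w,b$, define
$$I(v,w)=\sup_{g\in\mathcal F}|P_n(vg)-Q_n(wg)|,\qquad \Delta(v,b)=\sup_{g\in\mathcal F}\{P_n(vg_+)-Q_n(bg_+)\},$$
where $g_+=\max(g,0)$. The imbalance of $w$ is $I(1,w)$. Lemma 1 in Appendix A shows that when $\Delta(v,b)$ is small, every part of the subsample $v$ can be balanced with weights no larger than $b$.

Let $t_j=2^j$ and $\delta_{j,J}=t_J/\{n(J-j+1)^2\}$. Let $\epsilon_n=n^{-1/2}/\log(en)$.

**Algorithm 1.**

1. *Choose the scale.* Draw independent Bernoulli$(1/2)$ variables $\zeta_i$. Let $\hat J$ be the smallest $J$ with $t_J\ge n^{1/2}$ such that, for each $j=0,\dots,J$, some $v\in[0,1]^n$ satisfies
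$$P_nv\le t_J^2/(nt_j),\qquad \Delta(1-v,4t_j\zeta)\le\delta_{j,J}.$$
Write $\delta_j=\delta_{j,\hat J}$.

2. *Measure the overlap.* Put $m_{-1}=1$ and, for $j=0,\dots,\hat J$,
$$m_j=\min\{P_nv:\ v\in[0,1]^n,\ \Delta(1-v,8t_j)\le2\delta_j\}.$$
Set the tolerance to $\hat\delta=m_{\hat J}+2\sum_{j=0}^{\hat J}\min(2\delta_j,m_{j-1})+\epsilon_n$.

3. *Weight.* Let $\hat w$ minimize $Q_nw^2$ subject to
$$I(1,w)\le\hat\delta,\qquad 0\le w\le32t_{\hat J},\qquad Q_n(w-32t_j)_+\le3m_j\quad(j=0,\dots,\hat J).\tag{1}$$

Step 1 terminates because $v=1$ is allowed once $t_J\ge n$. The number $m_j$ is the fraction of the sample set aside so that weights of order $2^j$ suffice for every part of the rest. Step 3 computes stable balancing weights with added constraints, which permit large weights only in proportion to these fractions.

Our benchmark for balance is
$$\rho_n=\min_{t\ge0}\Big(P_n(W>t)+\big[P_n\{W1(W\le t)\}/n\big]^{1/2}\Big)\ \ge n^{-1/2}.$$
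It bounds the bias plus the standard deviation of optimally trimmed true weights for a single function bounded by one.

**Theorem 1.** *Under Assumption 1, the constraints (1) are always feasible. For each $\alpha\in(0,1)$ there is a constant $C$, depending only on $A$ and $\alpha$, such that the following hold with probability at least $1-\alpha$ given $X_1,\dots,X_n$.*

1. *Simultaneously for all nondecreasing convex $f$ on $[0,\infty)$ with $f(0)=0$,*
$$Q_nf(\hat w/C)\le P_n\{\pi f(W)\}=E\{Q_nf(W)\mid X_1,\dots,X_n\}.$$
2. *$I(1,\hat w)\le\hat\delta\le C\rho_n$.*

The proof is in Appendix A. Its main step shows that the $m_j$ are, up to a change of scale, simultaneous lower confidence bounds for the tail of $W$.

For a single dispersion, such a comparison is immediate whenever the true weights are feasible. Here the same weights serve every $f$, and the constant does not depend on overlap. For example, under strict overlap the choice $f(x)=(x-\sup W)_+$ shows that no respondent has weight above $C\sup W$, whatever the leverage of its covariates.

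## 3 Asymptotic properties

### 3.1 The threshold for root-$n$ estimation

For a nonnegative function $h$, its decreasing rearrangement among respondents is
$$h^*(u)=\inf\{s\ge0:Q(h>s)\le u\},\qquad 0<u\le1.$$
It vanishes for $u\ge q=\mathrm{pr}(Z=1)$. Put $S=\max(1,\sigma^2)$ and
$$\Gamma=\int_0^1W^*(u)^2S^*(u)\,du.$$

Hahn's bound is $V=\mathrm{var}(\mu)+Q(W^2\sigma^2)$. By the Hardy–Littlewood inequality, $Q(W^2S)\le\Gamma$, with equality when $W$ and $S$ are comonotone.

**Assumption 2.**

1. The span of $\mathcal F$ is dense in $L_2(P)$ and contains $\mu$.
2. $\Gamma<\infty$.

With bounded variance, the second condition is $E(1/\pi)<\infty$, as in Hirshberg and Wager (2021). With strict overlap, it is $E(\sigma^2)<\infty$. In between, it trades one tail against the other. The investigator does not need to know which case applies.

**Theorem 2.** *Under Assumptions 1 and 2, $n^{1/2}\hat\delta\to0$ and $Q_n\{(\hat w-W)^2S\}\to0$ in probability. The estimator $\hat\theta=Q_n(\hat wY)$ satisfies*
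$$\hat\theta-\theta=P_n\{ZW(Y-\mu)+\mu-\theta\}+o_p(n^{-1/2}),$$
*so $n^{1/2}(\hat\theta-\theta)\to N(0,V)$ in distribution. Moreover,*
$$\hat V=Q_n\{\hat w^2(Y-\hat\mu)^2\}+P_n(\hat\mu-\hat\theta)^2$$
*is consistent for $V$ whenever $\max_i|\hat\mu(X_i)|=O_p(1)$ and $P_n(\hat\mu-\mu)^2=o_p(1)$.*

The proof is in Appendix B. The next result shows that finiteness of $\Gamma$ cannot be weakened to any other condition on the distribution of $(W,\sigma)$, at least when $\sigma\ge1$. Below, $\nu$ denotes any distribution on $[1,\infty)^2$ whose second coordinate is square integrable. It determines $\Gamma$.

**Theorem 3.** *Suppose that $\Gamma=\infty$ under $\nu$. For every sequence of estimators $T_n$ there is a distribution such that $X$ is uniform on $[0,1]^2$, $(W,\sigma)\sim\nu$, $\mu$ is infinitely differentiable, and*
$$\limsup_{n\to\infty}\ \mathrm{pr}(n^{1/2}|T_n-\theta|>c)\ge1/3\quad\text{for every }c.$$
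*The function $\mu$ can be taken in any prescribed Hölder ball.*

The proof is in Appendix C. It interleaves units of small propensity with units of large variance on a scale that the sample cannot resolve. Some outcomes of the noisy units imitate what the quiet units would have produced under a different mean. An estimator therefore cannot use the outcomes to separate the two kinds of unit.

### 3.2 Minimax rates

When $\Gamma$ is infinite, the most heavily weighted outcomes must be moderated. If $|\mu|\le1$, this can be done without choosing a trimming level.

List the $n_1$ respondents in decreasing order of $\hat w$, breaking ties by index, and let $M_k=n^{-1}\sum_{l\le k}\hat w_{(l)}$. Starting from $\tilde\theta_0=0$, define
$$\tilde\theta_k=\text{the point of }[-2M_k,2M_k]\text{ nearest to }\tilde\theta_{k-1}+\hat w_{(k)}Y_{(k)}/n.$$
The estimator $\tilde\theta=\tilde\theta_{n_1}$ is a weighted sum with clipped partial sums.

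To state its rate, let $u_n=\inf\{u>0:S^*(u)\le nu\}$ and
$$r_n=r_{n,1}+r_{n,2},\qquad r_{n,1}=\int_0^{u_n}W^*,\qquad r_{n,2}=\Big(\frac1n\int_{u_n}^1W^{*2}S^*\Big)^{1/2}.$$
We say that the variance has a *regular tail* with constant $\kappa$ if
$$\int_0^uS^*\le\kappa uS^*(u),\qquad 0<u<q.\tag{2}$$
This holds if $\sigma$ is bounded, or is Pareto among respondents with index above two.

**Theorem 4.**

1. *Suppose that Assumption 1 holds and $\mu\in\mathcal F$. For each $\alpha\in(0,1)$ there is $C$, depending only on $A$ and $\alpha$, such that for every $n$*
$$\mathrm{pr}\{|\tilde\theta-\theta|>C(\Gamma/n)^{1/2}\}\le\alpha.$$
*If (2) holds, then also $\mathrm{pr}(|\tilde\theta-\theta|>C\kappa^{1/2}r_n)\le\alpha$.*

2. *Under Assumptions 1 and 2, if $\mu\in\mathcal F$ then $\tilde\theta-\hat\theta=o_p(n^{-1/2})$.*

3. *For every $\nu$ and $n$ there is a covariate distribution on $[0,1]^2$ with the following property. For every estimator $T_n$, some distribution with these covariates, with $(W,\sigma)\sim\nu$ and with $\mu(x)=\pm x_1/32$, satisfies*
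$$\mathrm{pr}(|T_n-\theta|\ge r_n/256)\ge2/5.$$

Parts 1 and 2 are proved in Appendix B, and part 3 in Appendix C.

Suppose that $\mathcal F$ is a class on $[0,1]^2$ that satisfies Assumption 1 and contains $x_1/32$. Consider all distributions with $\mu\in\mathcal F$ and $(W,\sigma)\sim\nu$. Under (2), their minimax rate in probability is $r_n$. The lower bound applies to estimators that know $\nu$ and the covariate distribution, while $\tilde\theta$ uses neither.

Since $u_n\to0$, we have $n^{1/2}r_n\to\infty$ when $\Gamma=\infty$. Hence, with or without (2), uniform root-$n$ estimation in this model is possible if and only if $\Gamma<\infty$.

## 4 Practical considerations

### 4.1 A finite efficiency bound can conceal a polynomial loss

One might expect limited overlap and heteroskedasticity not to interact when they are independent. The following example shows that they do.

**Corollary 1.** *In the model just described, let $W$ and $\sigma$ be independent, with $\mathrm{pr}(W>t)=t^{-a}$ and $\mathrm{pr}(\sigma>t)=t^{-b}$ for $t\ge1$, where $a>0$ and $b>2$. Put $\gamma=(1+1/a)(1+2/b)$. The minimax rate, attained by $\tilde\theta$, is*
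$$n^{-1/2}\ \text{ if }\gamma<2,\qquad(\log n/n)^{1/2}\ \text{ if }\gamma=2,\qquad n^{-1/\gamma}\ \text{ if }\gamma>2.$$

For every $a>1$ the efficiency bound is finite. The estimator that uses the true weights then has variance at most $E(W)E(1+\sigma^2)/n$. Yet for $a=2$ and $b=4$, no estimator that lacks the propensity score and the variance function improves on $n^{-4/9}$ in the worst case. As $a\downarrow1$ and $b\downarrow2$, the exponent tends to $1/4$.

### 4.2 A version computed by linear programming

Evaluating $\Delta$ is a nonconvex problem, and we do not claim that Algorithm 1 runs in polynomial time. When $W$ is integrable, $\Delta$ can be avoided. As in cardinality matching (Zubizarreta et al., 2014), we balance as much of the sample as possible. We then double the cap on the weights and repeat on what remains.

**Algorithm 2.** Let $J$ be the smallest integer with $t_J\ge n^{1/2}$, and let $a_{-1}$ be the vector of ones. For $j=0,\dots,J$, choose vectors $(a_j,w_j)$ to minimize $P_na_j$ subject to
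$$0\le a_j\le a_{j-1},\quad 0\le w_j\le8t_j,\quad Q_nw_j\le P_n(a_{j-1}-a_j),\quad I(a_{j-1}-a_j,w_j)\le2\delta_{j,J}.$$
Return $w=\sum_jw_j$.

Each step is a convex program. With box constraints on $K$ basis functions, it is a linear program with $O(n)$ variables and $O(n+K)$ constraints.

**Proposition 1.** *Suppose that Assumption 1 holds and $P_nW\le\bar W$. The weights of Algorithm 2 satisfy the dispersion and imbalance bounds of Theorem 1, with $C$ depending also on $\bar W$. If $E(W)<\infty$, Theorem 4(1) holds for these weights with $C$ depending also on $E(W)$.*

Both results of this section are proved in Appendix D. We prove efficiency only for Algorithm 1.

## 5 Summary and remarks

One outcome-free set of weights can balance a nonparametric class while controlling every increasing convex dispersion. When the propensity score and the variance function are unrestricted, attainable accuracy is governed by the worst alignment of weights and variances. The weights constructed here are therefore root-$n$ accurate on the whole range of tails for which this is possible in our model. The upper bounds carry over to average treatment effects by weighting each arm.

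The lower bounds use rapidly oscillating propensity and variance functions, and discrete, asymmetric errors. Smoothness of these functions, or restrictions on the shape of the errors, may change the threshold. The rate $r_n$ is a worst case over covariate distributions, and faster rates may be possible for a fixed design. We have not determined the exact rate when $\Gamma=\infty$ and (2) fails. Our constants are not optimized, and we report no empirical evaluation.

## References

Armstrong, T. B. and Kolesár, M. (2021). Finite-sample optimal estimation and inference on average treatment effects under unconfoundedness. *Econometrica*, 89, 1141–1177.

Bennett, C. and Sharpley, R. (1988). *Interpolation of Operators*. Academic Press.

Chan, K. C. G., Yam, S. C. P. and Zhang, Z. (2016). Globally efficient non-parametric inference of average treatment effects by empirical balancing calibration weighting. *J. R. Statist. Soc. B*, 78, 673–700.

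Chen, X., Hong, H. and Tarozzi, A. (2008). Semiparametric efficiency in GMM models with auxiliary data. *Ann. Statist.*, 36, 808–843.

Daniels, H. E. (1945). The statistical theory of the strength of bundles of threads. I. *Proc. R. Soc. Lond. A*, 183, 405–435.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.*, 22, 238–270.

Dorn, J. (2025). How much weak overlap can doubly robust t-statistics handle? arXiv:2504.13273.

Gopalan, P., Kalai, A. T., Reingold, O., Sharan, V. and Wieder, U. (2022). Omnipredictors. *Innovations in Theoretical Computer Science*.

Hahn, J. (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. *Econometrica*, 66, 315–331.

Hainmueller, J. (2012). Entropy balancing for causal effects. *Political Analysis*, 20, 25–46.

Hirshberg, D. A., Maleki, A. and Zubizarreta, J. R. (2019). Minimax linear estimation of the retargeted mean. arXiv:1901.10296.

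Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. *Ann. Statist.*, 49, 3206–3227.

Khan, S. and Tamer, E. (2010). Irregular identification, support conditions, and inverse weight estimation. *Econometrica*, 78, 2021–2042.

Kong, J. (2025). On the asymptotics of the minimax linear estimator. arXiv:2510.16661.

Liang, T., Rakhlin, A. and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. *Conference on Learning Theory*.

Ma, X. and Wang, J. (2020). Robust inference using inverse probability weighting. *J. Am. Statist. Assoc.*, 115, 1851–1860.

Mou, W., Ding, P., Wainwright, M. J. and Bartlett, P. L. (2023). Kernel-based off-policy estimation without overlap: instance optimality beyond semiparametric efficiency. arXiv:2301.06240.

Ritov, Y. and Bickel, P. J. (1990). Achieving information bounds in non and semiparametric models. *Ann. Statist.*, 18, 925–938.

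Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statist. Med.*, 16, 285–319.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Wang, Y. and Zubizarreta, J. R. (2020). Minimal dispersion approximately balancing weights: asymptotic properties and practical considerations. *Biometrika*, 107, 93–105. arXiv:1705.00998.

Zubizarreta, J. R. (2015). Stable weights that balance covariates for estimation with incomplete outcome data. *J. Am. Statist. Assoc.*, 110, 910–922.

Zubizarreta, J. R., Paredes, R. D. and Rosenbaum, P. R. (2014). Matching for balance, pairing for heterogeneity in an observational study of the effectiveness of for-profit and not-for-profit high schools in Chile. *Ann. Appl. Statist.*, 8, 204–231.

# Supplementary materials

Constants $C$ may change from line to line. All minimizers are selected measurably.

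## A Proof of the simultaneous dispersion bound

By its definition, $\Delta(v,b)$ is nondecreasing in $v$, nonincreasing in $b$, and subadditive in $(v,b)$. It satisfies $0\le\Delta(v,b)\le P_nv$.

**Lemma 1.** *For any $v,b\ge0$ there is $w$ with $0\le w\le b$, $Q_nw\le P_nv$ and $I(v,w)\le2\Delta(v,b)$.*

*Proof.* Let $\mathcal W=\{w:0\le w\le b,\ Q_nw\le P_nv\}$. By symmetry of $\mathcal F$ and the finite-dimensional minimax theorem,
$$\min_{w\in\mathcal W}I(v,w)=\sup_{g\in\mathcal F}\Big\{P_n(vg)-\max_{w\in\mathcal W}Q_n(wg)\Big\}.$$
By linear programming duality, the inner maximum equals $cP_nv+Q_n\{b(g-c)_+\}$ for some $c\in[0,1]$. The expression in braces is therefore at most
$$P_n\{v(g-c)_+\}-Q_n\{b(g-c)_+\}.$$
This is at most $2\Delta(v,b)$, because $(g-c)/2\in\mathcal F$. ∎

**Lemma 2.** *Fix the covariates, $v\in[0,1]^n$ and $\eta\in(0,1]$. Let $\xi_i$ be independent Bernoulli$(p_i)$ variables with $p_i>0$. Suppose that $m,t>0$ satisfy $P_nv\le m$, and $p_i\ge1/t$ whenever $v_i>0$. Then*
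$$E\sup_{g\in\mathcal F}P_n\big[v\{1-(1+\eta)\xi/p\}g_+\big]\le C(mt/n)^{1/2}\{\log(e+nm/t)\}^{-4},$$
*where $C$ depends only on $A$ and $\eta$.*

*Proof.* Put $N=nm/t$. If $N<1$, the trivial bound $m$ suffices, so assume $N\ge1$.

Let $a_i=v_i\xi_i/p_i\in[0,t]$, and let $a'$ be an independent copy of $a$. Let $h$ range over $\{g_+:g\in\mathcal F\}$, which obeys the same entropy bound as $\mathcal F$. By Jensen's inequality we may replace $v=E(a')$ by $a'$. Write
$$a'-(1+\eta)a=(1+\eta/2)(a'-a)-(\eta/2)(a'+a).$$
Exchanging $a_i$ and $a_i'$ at random shows that $n$ times the expectation in the lemma is at most
$$(2+\eta)E\sup_h\Big(G_h-c\sum_ia_ih_i\Big),\qquad G_h=\sum_i\varsigma_ia_ih_i,\qquad c=\frac{\eta}{2+\eta},$$
where the $\varsigma_i$ are independent random signs.

Condition on $a$. Put $M=\sum_ia_i$, which we may assume positive, and $\|h\|^2=\sum_ia_ih_i^2/M$. The process $G$ is sub-Gaussian for the metric $(tM)^{1/2}\|\cdot\|$.

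Take a minimal $r$-net, and let $h'$ be a net point nearest to $h$. Since $0\le h\le1$,
$$\sum_ia_ih_i\ge M\|h\|^2\ge M(\|h'\|^2/2-r^2).$$
The supremum is thus at most
$$\sup_h|G_h-G_{h'}|+\max_{h'}(G_{h'}-cM\|h'\|^2/2)+Mr^2.$$

By Dudley's entropy bound for increments (van der Vaart and Wellner, 1996, Corollary 2.2.8), the first term has expectation at most
$$C(tM)^{1/2}\int_0^r\varepsilon^{-1}\{\log(e/\varepsilon)\}^{-5}d\varepsilon\le C(tM)^{1/2}\{\log(e/r)\}^{-4}.$$
For each net point, $E\exp\{(c/t)(G_{h'}-cM\|h'\|^2/2)\}\le1$. The second term therefore has expectation at most $(t/c)Ar^{-2}\{\log(e/r)\}^{-10}$.

Finally, use $E(M)\le nm$ and choose $r^2=N^{-1/2}\ell^{-4}$, where $\ell=\log(eN)$. Then $\log(e/r)\ge\ell/4$. After division by $n$, each of the three terms has expectation at most $C(mt/n)^{1/2}\ell^{-4}$. ∎

### Proof of Theorem 1

*Feasibility.* Let $v_j$ attain $m_j$. Given any $a\in[0,1]^n$, define
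$$a_{-1}=a,\qquad a_j=\min(a_{j-1},v_j),\qquad d_j=a_{j-1}-a_j.$$
Then $0\le d_j\le1-v_j$ and $P_nd_j\le m_{j-1}$. Lemma 1 gives vectors $w_j$ with
$$0\le w_j\le8t_j,\qquad Q_nw_j\le P_nd_j,\qquad I(d_j,w_j)\le2\min(2\delta_j,m_{j-1}).$$
Put $w^a=\sum_jw_j$. We have $\sum_{l\le j}w_l\le16t_j$ and $\sum_{l>j}P_nd_l\le P_na_j\le m_j$. Hence
$$w^a\le16t_{\hat J},\qquad Q_n(w^a-16t_j)_+\le m_j,\qquad I(a,w^a)\le\hat\delta-\epsilon_n.\tag{3}$$
Taking $a=1$ proves feasibility.

*The bound on $m_j$.* Condition on the covariates and on the products $Z_i\zeta_i$. These determine $\hat J$ and vectors $v_j'$ that satisfy Step 1. Conditionally, the $Z_i$ are independent with success probabilities $p_i\ge\pi_i/2$. Indeed, $p_i=1$ if $Z_i\zeta_i=1$, and $p_i=\pi_i/(2-\pi_i)$ otherwise.

Fix $L\ge1$ and put $\tilde v_j=v_j'1(W\le t_j/L)$. Apply Lemma 2 with $\xi=Z$, $\eta=1$, $t=2t_j/L$ and $m=t_{\hat J}^2/(nt_j)$. Since $2\tilde v_j/p\le4t_j$,
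$$E\Delta(\tilde v_j,4t_j)\le CL^{-1/2}(t_{\hat J}/n)(\hat J-j+1)^{-4}.$$
By Markov's inequality and a union bound, $\Delta(\tilde v_j,4t_j)\le\delta_j$ for all $j$ with probability at least $1-CL^{-1/2}$.

On that event, subadditivity shows that $v_j'-\tilde v_j$ is feasible in Step 2. Therefore
$$m_j\le P_n(W>t_j/L),\qquad j=-1,\dots,\hat J.\tag{4}$$
The case $j=-1$ is trivial.

*Part 1.* Suppose that (4) holds, and put $c=128L$. If $cx\ge32$, choose $j\ge0$ with $32t_j\le cx<64t_j$. By (1) and (4),
$$Q_n(\hat w/c-x)_+\le\frac3cP_n(W>2x)\le P_n\{\pi(W-x)_+\}.$$
Here the left side is zero if $j>\hat J$.

If $0\le cx<32$, then $x<1/4$ and the right side is at least $3/4$. The left side is at most $35/128$, because (1) gives $Q_n\hat w\le35$. So the comparison holds for all $x\ge0$. Every $f$ in the theorem is a nonnegative mixture of the functions $(\cdot-x)_+$, and part 1 follows on taking $L$ large.

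*Part 2.* Now condition only on the covariates. Fix $K\ge2$, and choose $J$ with $Kn\rho_n\le t_J<2Kn\rho_n$. Then $t_J\ge n^{1/2}$. Splitting at the threshold that attains $\rho_n$ gives
$$P_n\min(W,t_J)\le n\rho_n^2+t_J\rho_n\le H:=2t_J^2/(Kn).$$
In particular, $v=1(W>t_j)$ satisfies $P_nv\le t_J^2/(nt_j)$ for $j\le J$.

Let $A_l=\{t_l/2<W\le t_l\}$ and $\Delta_l=\Delta(1_{A_l},4W\zeta1_{A_l})$. Apply Lemma 2 with $\xi=Z\zeta$, $p=\pi/2$, $\eta=1$, $t=2t_l$ and $m=2H/t_l$. This gives
$$E\sum_{l=0}^J\frac{\Delta_l}{\delta_{l,J}}\le CK^{-1/2}\sum_{k\ge1}\frac{k^2}{\{\log(e+4^{k-1}/K)\}^4}\le CK^{-1/2}(1+\log K)^4.$$
The last step uses $\log(e+x)\le(1+\log K)\log(e+x/K)$.

For large $K$, the sum is at most one with probability at least $1-\alpha/2$. As $\delta_{l,J}$ increases with $l$, we then have, for all $j\le J$,
$$\Delta\{1(W\le t_j),4t_j\zeta\}\le\sum_{l\le j}\Delta_l\le\delta_{j,J}.$$
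Thus $\hat J\le J$.

The vector $v'_{\hat J}$ is feasible in Step 2, so $m_{\hat J}\le t_{\hat J}/n$. It follows that
$$\hat\delta\le9t_{\hat J}/n\le18K\rho_n.\tag{5}$$
∎

## B Proof of the upper bounds

For nonnegative nonincreasing functions on $(0,1]$, write $a\prec a'$ if $\int_0^sa\le\int_0^sa'$ for every $s$. We use three standard facts on rearrangements and majorization (see Bennett and Sharpley, 1988, Chapter 2):
$$\int_0^sh^*=\min_{x\ge0}\{sx+Q(h-x)_+\},\qquad Q(hh'1_B)\le\int_0^{Q(B)}h^*h'^*,\tag{6}$$
$$a\prec a',\ b\prec b'\quad\Longrightarrow\quad\int_0^sa^2b\le\int_0^sa'^2b'.\tag{7}$$
For (7), convexity gives $a^2\prec a'^2$, and Hardy's lemma is then applied twice. The relations (6) also hold for $Q_n$. Let $\hat w^*$ and $S_n^*$ be the rearrangements of $\hat w$ and $S$ under $Q_n$.

**Lemma 3.** *For each $\alpha\in(0,1)$ there is $C_0$, depending only on $A$ and $\alpha$, such that $\hat w^*\prec C_0W^*$ and $S_n^*\prec C_0S^*$ with probability at least $1-\alpha$.*

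*Proof.* The inequality of Daniels (1945) states that, with probability at least $1-1/\lambda$, an empirical survival function is everywhere at most $\lambda$ times the true one. Apply it to $W$ and to $ZS$.

The function $\pi(W-x)_+=(1-x/W)_+$ is nondecreasing in $W$. Together with Theorem 1, this gives, for all $x\ge0$,
$$Q_n(\hat w/C-x)_+\le\lambda Q(W-x)_+,\qquad Q_n(S-x)_+\le\lambda Q(S-x)_+.$$
Now use the first identity in (6). ∎

On this event, (6) and (7) show that, simultaneously for all sets $B$ of units,
$$Q_n(\hat w^2S1_B)\le C_0^3\int_0^{Q_n(B)}W^{*2}S^*.\tag{8}$$

### Proof of Theorem 2

Note that $E(W)=QW^2\le\Gamma<\infty$.

*Step 1: the tolerance.* We have $\rho_n\le(P_nW/n)^{1/2}$, so (5) gives $t_{\hat J}=O_p(n^{1/2})$. For fixed $k$, on the event (4),
$$m_{\hat J-k}\le P_n(W>2^{-k}n^{1/2}/L)=o_p(n^{-1/2}),$$
because $t\,\mathrm{pr}(W>t)\to0$. Since $L$ is arbitrary, for every $k_0$,
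$$n^{1/2}\hat\delta\le o_p(1)+4n^{-1/2}t_{\hat J}\sum_{k>k_0}k^{-2}.$$
Hence $n^{1/2}\hat\delta=o_p(1)$.

*Step 2: a lower bound on $m_j$.* Fix $j$ and $\varepsilon>0$. Choose $c>0$ and $g\in c\mathcal F$ with $P|g-1(W>8t_j)|<\varepsilon$. The definition of $v_j$ gives
$$P_n\{(1-v_j)g_+\}\le8t_jQ_ng_++2c\delta_j,\qquad P_n(v_jg_+)\le m_j+P_n(g-1)_+.$$
Add these inequalities, apply the law of large numbers, and let $\varepsilon\to0$. We obtain
$$m_j\ge Q(W-8t_j)_+-o_p(1).\tag{9}$$

*Step 3: a feasible point with nearly optimal variance.* Fix $T\ge1$ and $\eta\in(0,1/2]$, and put $a=1(W>T)$. Lemmas 1 and 2 give $w'$ with
$$0\le w'\le(1+\eta)W(1-a),\qquad I(1-a,w')=O_p\{n^{-1/2}(\log n)^{-4}\}=o_p(\epsilon_n).$$
We claim that $w'+w^a$ satisfies (1) with probability tending to one. The balance constraint and the cap follow from (3).

For the remaining constraints it suffices to show that $Q_n(w'-16t_j)_+\le2m_j$. The left side vanishes if $t_j\ge T$, and vanishes almost surely if $\mathrm{pr}(W>8t_j)=0$. For each of the finitely many other $j$, it is at most $\tfrac32Q_n(W-8t_j)_+$, and (9) applies. This proves the claim.

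On the event (4), $P_nd_j\le P_n\{W>\max(T,t_{j-1}/L)\}$. Therefore
$$Q_n(w^a)^2\le2\sum_jQ_n\Big(w_j\sum_{l\le j}w_l\Big)\le32\sum_jt_jP_nd_j\le128L\,P_n\{W1(W>T)\}.$$
Choose $L$ large, and then $T$ large and $\eta$ small. Minimality of $\hat w$ gives $Q_n\hat w^2\le QW^2+o_p(1)$.

*Step 4: convergence of the weights.* For fixed $g$ in the span of $\mathcal F$, balance gives $Q_n(\hat wg)=Pg+o_p(1)=Q(Wg)+o_p(1)$. Expanding the square,
$$Q_n(\hat w-g)^2\le Q(W-g)^2+o_p(1).$$
The span is dense in $L_2(Q)$, because it approximates all bounded functions and $Q\le P$. Hence $Q_n(\hat w-W)^2=o_p(1)$. For any $M$,
$$Q_n\{(\hat w-W)^2S\}\le MQ_n(\hat w-W)^2+2Q_n\{(\hat w^2+W^2)S1(S>M)\}.$$
Let $n\to\infty$ and then $M\to\infty$. By (8) and the law of large numbers, the left side is $o_p(1)$.

*Step 5: the estimator.* The difference between $\hat\theta-\theta$ and the average in the theorem is
$$Q_n\{(\hat w-W)(Y-\mu)\}+\{Q_n(\hat w\mu)-P_n\mu\}.$$
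The second term is $O(\hat\delta)$. Given all $(X_i,Z_i,\zeta_i)$, the first has mean zero and variance $n^{-1}Q_n\{(\hat w-W)^2\sigma^2\}=o_p(n^{-1})$. This proves the expansion.

For the variance estimator, write
$$\hat w(Y-\hat\mu)-W(Y-\mu)=(\hat w-W)(Y-\mu)+\hat w(\mu-\hat\mu).$$
The first term tends to zero in $L_2(Q_n)$ by the conditional Markov inequality. So does the second, by (8) with $B=\{|\hat\mu-\mu|>\varepsilon\}$ and $\varepsilon$ arbitrarily small. Finally, $P_n(\hat\mu-\hat\theta)^2\to\mathrm{var}(\mu)$ in probability. ∎

### Proof of Theorem 4, parts 1 and 2

Define
$$\theta_k=n^{-1}\sum_{l\le k}\hat w_{(l)}\mu_{(l)},\qquad U_k=n^{-1}\sum_{l\le k}\hat w_{(l)}(Y_{(l)}-\mu_{(l)}),\qquad e_k=\tilde\theta_k-\theta_k.$$
Since $|\theta_k|\le M_k$, the error $e_k$ lies between $0$ and $e_{k-1}+U_k-U_{k-1}$. By induction, for $k\ge k_0$,
$$e_k\le(e_{k_0})_++\max_{k_0\le l\le k}(U_k-U_l),$$
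and symmetrically for $-e_k$. Thus
$$|e_k|\le3M_{k_0}+2\max_{k_0\le l\le k}|U_l-U_{k_0}|.\tag{10}$$
Given all $(X_i,Z_i,\zeta_i)$, the increments of $U$ are independent and centered, so Kolmogorov's maximal inequality applies. Also,
$$|\tilde\theta-\theta|\le|e_{n_1}|+I(1,\hat w)+|P_n\mu-\theta|.\tag{11}$$
By Theorem 1 and Chebyshev's inequality, the last two terms are at most $C\rho_n$ with any prescribed probability.

*Part 1.* Work on the event of Lemma 3. For the first bound, take $k_0=0$. By (8), the conditional variance of $U_{n_1}$ is at most $C_0^3\Gamma/n$. Since $E(\rho_n)\le(\Gamma/n)^{1/2}$, the bound follows from (10) and (11).

For the second bound, suppose first that $u_n=q$. Then $r_n=1$ and $|\tilde\theta|\le70$, so there is nothing to prove. Otherwise, right-continuity gives $1\le S^*(u_n)\le nu_n$.

With $t=W^*(u_n)$, we have $\mathrm{pr}(W>t)\le r_{n,1}$ and
$$n^{-1}E\{W1(W\le t)\}\le t^2u_n/n+r_{n,2}^2\le r_{n,1}^2+r_{n,2}^2.$$
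Hence $E(\rho_n)\le2r_n$.

Next put $t'=C_0r_{n,1}/u_n$, and let $k_0$ be the number of respondents with weight above $t'$. Lemma 3 gives $\hat w^*(u_n)\le t'$. So $k_0/n\le u_n$ and $M_{k_0}\le C_0r_{n,1}$.

Let $h$ equal $r_{n,1}/u_n$ on $(0,u_n)$ and $W^*$ elsewhere. It is nonincreasing, and $\min(\hat w^*,t')\prec C_0h$. By (6), (7) and (2), the conditional variance of $U_{n_1}-U_{k_0}$ is at most
$$\frac{C_0^3}{n}\int_0^1h^2S^*=C_0^3\Big(\frac{r_{n,1}^2}{nu_n^2}\int_0^{u_n}S^*+r_{n,2}^2\Big)\le C_0^3(\kappa r_{n,1}^2+r_{n,2}^2).$$
Since $\kappa\ge1$, (10) and (11) give the bound.

*Part 2.* Fix $s\in(0,q)$ and put $k_1=\lfloor sn\rfloor$. The weights are sorted and $Q_n\hat w\to1$. So $k_1\le n_1$ and $M_{k_1}\ge s/2$ with probability tending to one.

Before clipping, the $k$th partial sum is within $4\max_l|U_l|=O_p(n^{-1/2})$ of $\theta_k$. Thus, with probability tending to one, no clipping occurs after $k_1$. In that case
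$$|\tilde\theta-\hat\theta|=|e_{k_1}-U_{k_1}|\le3\max_{l\le k_1}|U_l|.$$
By (8), $n$ times the conditional variance of $U_{k_1}$ is at most $C_0^3\int_0^sW^{*2}S^*$. This tends to zero with $s$. ∎

## C Proof of the lower bounds

### A family of distributions with $(W,\sigma)\sim\nu$

Here $S=\sigma^2$. Among respondents, $(W,\sigma)$ has the measure $w^{-1}\nu(dw,d\sigma)$, of total mass $q$.

Let $\omega=(u,u')\in(0,q)\times(0,1)$. Using $u'$ to draw the other coordinate from its conditional distribution, construct two pairs $(w_0,\sigma_0)$ and $(w_1,\sigma_1)$ of functions of $\omega$. Each pair carries Lebesgue measure to the respondent measure, and
$$w_0(\omega)=W^*(u),\qquad\sigma_1(\omega)^2=S^*(u).$$

Give $\omega$ the probability density $(w_0+3w_1)/4$, and put $\lambda=w_0/(w_0+3w_1)$. Let $\chi$ be an independent uniform variable on $(0,1)$. The covariate is $(\omega,\chi)$, or any Borel encoding of it.

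For a function $N(u)$ with positive integer values, define the *type* $\tau$ to be $0$ if the fractional part of $N(u)\chi$ is at most $\lambda(\omega)$, and $1$ otherwise. A unit responds with probability $1/w_\tau$, and its outcome has variance $\sigma_\tau^2$. Then $(W,\sigma)\sim\nu$, since for bounded $\varphi$
$$E\varphi(w_\tau,\sigma_\tau)=\tfrac14\int w_0\varphi(w_0,\sigma_0)\,d\omega+\tfrac34\int w_1\varphi(w_1,\sigma_1)\,d\omega=\int\varphi\,d\nu.$$

It remains to give the outcome a prescribed mean $D=D(u)\in[-1/8,1/8]$. Let $G_D$ be uniform on $\{D-\sigma_0,D+\sigma_0\}$. Let $H(m,v,s)$ be the distribution on $\{-s,0,s\}$ with mean $m$ and second moment $v$. It puts mass $(v/s^2\pm m/s)/2$ at $\pm s$.

If $\sigma_0\le\sigma_1$, the outcome distributions of the two types are
$$F_{0,D}=G_D,\qquad F_{1,D}=\tfrac13G_{-D}+\tfrac23H\{2D,\ (3\sigma_1^2-\sigma_0^2)/2+D^2,\ 2\sigma_1\}.$$
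If $\sigma_0>\sigma_1$, they are $F_{\tau,D}=H(D,\sigma_\tau^2+D^2,2\sigma_\tau)$.

In every use of $H$, we have $v/s^2\in[1/4,1/2]$ and $|m|/s\le|D|/\sigma_1\le1/8$. So the masses at $\pm s$ are at least $1/16$. Direct calculation shows that $F_{\tau,D}$ has mean $D$ and variance $\sigma_\tau^2$. Call the resulting distribution $P(D,N)$. Under it, $\mu=D(u)$.

**Lemma 4.** *Let $\mathcal I\subseteq(0,q)$ be an interval. Let $D_0$ vanish on $\mathcal I$ and let $D_1\ge0$ vanish off $\mathcal I$. Suppose that both are bounded by $1/8$ in absolute value and that*
$$n\int_0^qD_1^2/S^*\le2^{-10}.$$
*For any $N_0$ and any estimator $T_n$, there are a sign $s$ and a function $N$, equal to $N_0$ off $\mathcal I$, such that under $P(D_0+sD_1,N)$*
$$\mathrm{pr}\Big(|T_n-\theta|\ge\tfrac14\int_0^qW^*D_1\Big)\ge2/5.$$

*Proof.* Define auxiliary distributions $\bar P_\pm$ of the observed data as for $P(D_0\pm D_1,N_0)$, with one change. When $u\in\mathcal I$, the type is unobserved and is drawn independently of $\chi$, with $\mathrm{pr}(\tau=0\mid\omega)=\lambda$.

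The distribution of $(\omega,\chi,Z)$ is the same under both signs. On $\mathcal I$, respondents have Lebesgue measure in $\omega$, and their outcome distribution is $\tfrac14F_{0,D}+\tfrac34F_{1,D}$ with $D=\pm D_1$.

If $\sigma_0\le\sigma_1$, this mixture is $\tfrac14G_D+\tfrac14G_{-D}+\tfrac12H$. So in both cases only the components $H$ depend on the sign. Reversing the sign changes two masses of each $H$, each by at most $D_1/\sigma_1$. The corresponding chi-squared divergence is at most $32D_1^2/\sigma_1^2$.

By convexity of the Kullback–Leibler divergence,
$$\mathrm{KL}(\bar P_+^n,\bar P_-^n)\le32n\int_0^qD_1^2/S^*\le1/32.$$
Pinsker's inequality bounds the total variation distance by $1/8$. Put $\theta_0=E\{D_0(u)\}$. For some sign $s$, the event $B=\{s(T_n-\theta_0)\le0\}$ then has probability at least $7/16$ under $\bar P_s^n$.

Now let $N$ equal a constant $k$ on $\mathcal I$. The conditional probability of $B$, given all covariates and types, does not depend on $k$. Fix $\omega_1,\dots,\omega_n$, a vector of types, and the $\chi_i$ with $u_i\notin\mathcal I$. The indicator that these types occur is a bounded periodic function of the remaining $k\chi_i$.

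As $k\to\infty$, the integral of this indicator against any bounded measurable function of those $\chi_i$ converges to the integral of its average against that function. This is clear for continuous functions and follows in general by approximation in $L_1$. The average is the probability of these types under $\bar P_s$.

Sum over the types and apply dominated convergence. The probability of $B$ under $P(D_0+sD_1,N)^n$ converges to its probability under $\bar P_s^n$, so it exceeds $2/5$ for large $k$. On $B$, the error is at least $E\{D_1(u)\}\ge\tfrac14\int W^*D_1$. ∎

### Proof of Theorem 4, part 3

We find $g:(0,q)\to[0,1]$ with $n\int g^2/S^*\le1$ and $\int W^*g\ge r_n/2$.

If $r_{n,1}\ge r_{n,2}$, take $g=1(u<u_n)$. The first inequality holds because $S^*\ge nu_n$ on $(0,u_n)$, and $\int W^*g=r_{n,1}$.

Otherwise take $g=W^*S^*1(u\ge u_n)/(nr_{n,2})$. Then $n\int g^2/S^*=1$ and $\int W^*g=r_{n,2}$. Moreover,
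$$g\le W^*(u_n)u_n/r_{n,2}\le r_{n,1}/r_{n,2}\le1.$$

Let the first coordinate of $X$ be $g(u)$, and let the second be a Borel encoding of $(\omega,\chi)$ in $[0,1]$. Apply Lemma 4 with $\mathcal I=(0,q)$, $D_0=0$ and $D_1=g/32$. ∎

### Proof of Theorem 3

Let $\Lambda$ be the distribution function of $u$. It is continuous and strictly increasing. Take $x_1=\Lambda(u)$.

Transform $u'$ by its conditional distribution function given $u$, and interleave the binary digits of the result with those of $\chi$ to obtain $x_2$. Then $X$ is uniform on $[0,1]^2$ and determines $(\omega,\chi)$ almost surely.

Start from $D=0$, $N=1$ and $n_0=1$. The divergence of $\Gamma$ occurs at zero. So at stage $k$ we can choose an interval $\mathcal I_k=(a_k,b_k)$, with $a_k>0$ and to the left of all earlier intervals, such that
$$\Lambda(b_k)\le\frac1{20n_{k-1}},\qquad\int_{\mathcal I_k}W^{*2}S^*>k^2.$$

A multiple $g$ of $W^*S^*1_{\mathcal I_k}$ satisfies $\int g^2/S^*=1$ and $\int W^*g>k$. By approximation in $L_2(\mathcal I_k)$ and rescaling, there is $g_k\ge0$, smooth as a function of $x_1$ and compactly supported in $\mathcal I_k$, with
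$$\int g_k^2/S^*\le1,\qquad\int W^*g_k\ge k.$$

Put $D_k=g_k/(32n_k^{1/2})$. Choose $n_k>n_{k-1}$ so large that $D_k$ has norm at most $2^{-k-3}n_{k-1}^{-1/2}$ in $C^k$, and lies in $2^{-k}$ times the prescribed Hölder ball.

Apply Lemma 4 to $T_{n_k}$ on $\mathcal I_k$. It gives a sign $s_k$ and the values of $N$ on $\mathcal I_k$. Under the resulting distribution $P^{(k)}$, with mean $\theta^{(k)}$,
$$\mathrm{pr}\big(n_k^{1/2}|T_{n_k}-\theta^{(k)}|\ge k/128\big)\ge2/5.$$

Let the final distribution make all these modifications. Its regression function $\mu=\sum_ks_kD_k$ is infinitely differentiable and lies in the prescribed ball, and $(W,\sigma)\sim\nu$.

The final distribution differs from $P^{(k)}$ only where $u<b_{k+1}$. Samples of size $n_k$ from the two are therefore within $1/20$ in total variation. Also $|\theta-\theta^{(k)}|\le n_k^{-1/2}$. Hence, for every $k$,
$$\mathrm{pr}\big(n_k^{1/2}|T_{n_k}-\theta|\ge k/128-1\big)\ge7/20>1/3.$$
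∎

## D Proofs for the practical considerations

### Proof of Corollary 1

Here $q=a/(a+1)$, and on $(0,q)$
$$W^*(u)=(u/q)^{-1/(a+1)},\qquad S^*(u)=(u/q)^{-2/b}.$$
Condition (2) holds with $\kappa=b/(b-2)$. We have $u_n\asymp n^{-b/(b+2)}$, so $r_{n,1}\asymp n^{-1/\gamma}$.

The integrand in $r_{n,2}$ is a multiple of $u^{-2/(a+1)-2/b}$. The number $2/(a+1)+2/b$ is below, equal to or above one according as $\gamma$ is below, equal to or above two. In these three cases $r_{n,2}^2$ has order $n^{-1}$, $n^{-1}\log n$ and $n^{-2/\gamma}$. Apply Theorem 4. ∎

### Proof of Proposition 1

Let $L=2^i$ with $i\ge1$, and now put $\Delta_l=\Delta(1_{A_l},2W1_{A_l})$. Lemma 2, with $\xi=Z$, $\eta=1$, $t=t_l$ and $m=2\bar W/t_l$, gives
$$E\sum_{l\le J-i}\frac{\Delta_l}{\delta_{l,J}}\le C\bar W^{1/2}\sum_{k>i}k^{-2}.$$
For large $i$, the sum on the left is at most one with probability at least $1-\alpha$. On this event, $\Delta\{1(W\le t_j/L),8t_j\}\le\delta_{j,J}$ for every $j$.

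By monotonicity of $\Delta$ and Lemma 1, the choice $a_j=a_{j-1}1(W>t_j/L)$ is then feasible at step $j$, however $a_{j-1}$ depends on the data. Thus the minimizer satisfies $P_na_j\le P_n(W>t_j/L)$.

As in (3), $w\le16t_J$ and $Q_n(w-16t_j)_+\le P_na_j$. The proof of Theorem 1(1) therefore applies with $P_na_j$ in place of $m_j$. For balance,
$$I(1,w)\le2\sum_j\delta_{j,J}+P_na_J\le(8+L\bar W)n^{-1/2}\le(8+L\bar W)\rho_n.$$

The proof of Theorem 4(1) uses only these two bounds, a bound on $Q_nw$, and the fact that the weights do not depend on the outcomes. Here $Q_nw\le1$. Markov's inequality bounds $P_nW$ by a multiple of $E(W)$ with any prescribed probability, which completes the proof. ∎
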